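# An Inexact Proximal Method for Quasimonotone Equilibrium Problems: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we revisit the main convergence theorem of Mallma Ramirez, Papa Quiroz and Oliveira for an inexact proximal method with proximal distances. Its first assertion, that all accumulation points are solutions, is false: we give a problem satisfying every hypothesis on which the exact method can cycle through five non-solutions. We give a short proof of the second assertion, and of a weakened first assertion, under the original hypotheses. We then recover the whole theorem under any one of three additional conditions. One of them holds automatically for the logarithmic-quadratic distance.

**Keywords:** Equilibrium problems; quasimonotonicity; proximal distance; proximal method; counterexample.

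## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $f:\bar C\times\bar C\to\mathbb R$. The equilibrium problem asks for a point $x\in\bar C$ with

$$f(x,y)\ge 0\quad\text{for all } y\in\bar C. \tag{1.1}$$

Interior proximal methods have been widely studied for the special case of variational inequalities. See Censor et al. [7] and Auslender et al. [2] for monotone operators, and Brito et al. [4], Langenberg [10] and Papa Quiroz et al. [13] for quasimonotone ones. Mallma Ramirez, Papa Quiroz and Oliveira [11] treat (1.1) for quasimonotone $f$, using the proximal distances of Auslender and Teboulle [1]. Their main result, [11, Theorem 4.1], makes two assertions:

- (a) the iterates have accumulation points, and all of these solve (1.1);
- (b) if one accumulation point lies in a certain subset $S^*$ of the solution set, then the iterates converge to a point of $S^*$.

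Our aim was a simpler proof of this theorem at full strength. **No such proof exists, because (a) is false.** The contributions of this paper are the following.

1. Under the original hypotheses we prove (b), and we prove (a) with its quantifiers weakened: each inequality in (1.1) holds at some accumulation point (Theorem 4.1). The proof rests on one inequality and treats both error criteria of [11] together. It needs none of the auxiliary results that [11] imports from [13, 14].
2. We refute (a) using a standard $\varphi$-divergence, constant parameters and zero errors (Theorem 4.2).
3. We prove (a) under one extra condition, either on the distance or on the bifunction (Theorem 4.3).

The positive results streamline the familiar Fejér-type arguments of [1, 2, 11]. We have not found the counterexample in the literature, but two recent works are related. Brito et al. [5] give a nonconvergent Euclidean proximal sequence for an operator that satisfies the Minty inequality at only one of its zeros. Orabona [12] proves optimality of boundary accumulation points for an entropic method on smooth convex-concave problems, and points out gaps in earlier arguments.

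Section 2 collects the definitions. Section 3 states the method and the claim of [11]. Section 4 contains the three results above, and Section 5 draws a consequence for pseudomonotone bifunctions.

## 2 Preliminaries

We write $Acc(x^k)$ for the set of accumulation points of a sequence $\{x^k\}$.

**Definition 2.1** The bifunction $f$ is *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in\bar C$.

**Definition 2.2** When $f(x,x)=0$, the *diagonal subdifferential* at $x$ is

$$\partial_2f(x,x)=\{g\in\mathbb R^n:\ f(x,y)\ge\langle g,y-x\rangle\ \text{ for all }y\in\bar C\}.$$

### 2.1 Proximal Distances

These notions come from [1]. We use the form and the labels of [11].

**Definition 2.3** A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a *proximal distance* for $C$ if the following holds for every $y\in C$. The function $d(\cdot,y)$ is proper, lower semicontinuous, strictly convex, coercive, and continuously differentiable on $C$. Its domain lies in $\bar C$, its subdifferential has domain $C$, and $d(y,y)=0$. Its gradient is denoted by $\nabla_1d(\cdot,y)$.

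**Definition 2.4** We write $(d,H)\in\mathcal F_+(\bar C)$ if $d$ is a proximal distance and $H:\bar C\times C\to[0,+\infty)$ satisfies, for all $a,b\in C$, $c\in\bar C$ and $\{y^k\}\subset C$:

- **(Ii)** $H(a,a)=0$;
- **(Iii)** $\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)$;
- **(Iiv)** the sublevel sets of $H(c,\cdot)$ are bounded;
- **(Ivi)** if $\{y^k\}$ is bounded and $H(c,y^k)\to0$, then $y^k\to c$;
- **(Ivii)** if $y^k\to c$, then $H(c,y^k)\to0$.

One of the error criteria below uses a further property:

- **(Iix)** for each $z\in\bar C$ there are $\alpha(z),\kappa(z)>0$ with $\alpha(z)\|z-v\|\le H(z,v)+\kappa(z)$ for all $v\in C$.

## 3 The Inexact Proximal Method

Let $S$ be the solution set of (1.1), and put

$$S^*=\{x\in S:\ f(x,w)>0\ \text{ for all }w\in C\}.$$

**Inexact Algorithm** ([11])

**Initialization:** Choose $x^0\in C$ and positive parameters $\lambda_k$.

**Main Steps:** Given $x^{k-1}$, take any $x^k\in C$ and $g^k\in\partial_2f(x^k,x^k)$ satisfying, with an error $e^k$,

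$$g^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k. \tag{3.2}$$

**Stop Criterion:** Stop when $x^k=x^{k-1}$ or $e^k\in\partial_2f(x^k,x^k)$.

As in [11], we study runs that do not stop. The hypotheses of [11, Theorem 4.1] are the following.

**Assumption H1.** Each $f(\cdot,y)$ is upper semicontinuous on $\bar C$.

**Assumption H2.** Each $f(x,\cdot)$ is convex on $\bar C$ and vanishes at $x$.

**Assumption H3.** The bifunction is quasimonotone.

**Assumption H4.** The iterate $x^k$ exists for every $k$.

**Assumption H5.** The set $S^*$ is nonempty.

**Assumption P.** We have $(d,H)\in\mathcal F_+(\bar C)$, $0<\lambda_k<\bar\lambda$ for some $\bar\lambda$, and $\sum_k\|e^k\|/\lambda_k<\infty$. Moreover, at least one of the following holds:

- (i) $\sum_k|\langle e^k,x^k\rangle|/\lambda_k<\infty$;
- (ii) $H$ satisfies (Iix).

Criterion (i) is due to Eckstein [6], and criterion (ii) follows Kaplan and Tichatschke [9].

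**Claim** ([11, Theorem 4.1]). *Under H1–H5 and P:*

*(a) $\emptyset\ne Acc(x^k)\subset S$;*

*(b) if $Acc(x^k)$ meets $S^*$, then $\{x^k\}$ converges to a point of $S^*$.*

## 4 Convergence Results

For $y\in\bar C$ put

$$\ell_k(y)=\langle g^k,y-x^k\rangle,\qquad \varepsilon_k(y)=\frac{\langle e^k,x^k-y\rangle}{\lambda_k}.$$

Definition 2.2 gives $\ell_k(y)\le f(x^k,y)$. Substituting (3.2) into (Iii), with $a=x^{k-1}$, $b=x^k$ and $c=y$, gives the basic inequality

$$H(y,x^k)\le H(y,x^{k-1})+\frac{\ell_k(y)}{\lambda_k}+\varepsilon_k(y). \tag{4.3}$$

We also put

$$U=\{z\in\bar C:\ f(x^k,z)\le0\ \text{ for all large }k\}.$$

Since $x^k\in C$, assumption H3 implies $S^*\subset U$.

### 4.1 Results under the Original Assumptions

**Proposition 4.1** *Assume H2, H4 and P, and let $z\in U$. Then $\{H(z,x^k)\}$ converges, $\{x^k\}$ is bounded, and $\sum_k|\varepsilon_k(y)|<\infty$ for every $y\in\bar C$. If also $z\in Acc(x^k)$, then $x^k\to z$.*

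**Proof.** Let $v_k=1+H(z,x^k)$. Then $|\varepsilon_k(z)|\le\beta_kv_k$ for a summable sequence $\{\beta_k\}$, namely

$$\beta_k=\frac{|\langle e^k,x^k\rangle|+\|e^k\|\|z\|}{\lambda_k}\ \text{ under (i)},\qquad \beta_k=\frac{(1+\kappa(z))\|e^k\|}{\alpha(z)\lambda_k}\ \text{ under (ii)}.$$

Choose $m$ so that $\beta_k<1$ and $\ell_k(z)\le0$ for $k\ge m$. For these $k$, (4.3) gives $(1-\beta_k)v_k\le v_{k-1}$. Hence the positive sequence $v_k\prod_{j=m}^k(1-\beta_j)$ is nonincreasing. (This is the usual rescaling for such recursions; compare [14].) The product has a positive limit, so $\{v_k\}$ converges.

By (Iiv), $\{x^k\}$ is bounded. Therefore $|\varepsilon_k(y)|\le\|x^k-y\|\,\|e^k\|/\lambda_k$ is summable. If a subsequence tends to $z$, then the limit of $H(z,x^k)$ is $0$ by (Ivii), and $x^k\to z$ by (Ivi). ∎

**Theorem 4.1** *Assume H1–H5 and P. Then:*

*(a′) The sequence $\{x^k\}$ is bounded, and for each $y\in\bar C$ there is $\bar x\in Acc(x^k)$ with $f(\bar x,y)\ge0$. In particular, if $\{x^k\}$ converges, its limit belongs to $S$.*

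*(b) If $Acc(x^k)$ meets $S^*$, then $\{x^k\}$ converges to a point of $S^*$.*

**Proof.** Since $\emptyset\ne S^*\subset U$, Proposition 4.1 gives boundedness and (b).

Fix $y\in\bar C$. If $f(x^k,y)\le-\delta<0$ for all large $k$, then $\ell_k(y)/\lambda_k\le-\delta/\bar\lambda$ for these $k$. Summing (4.3) would give $H(y,x^k)\to-\infty$, which is impossible. Thus $\limsup_k f(x^k,y)\ge0$. Take a convergent subsequence of $\{x^k\}$ that realizes this upper limit, and apply H1. ∎

### 4.2 A Counterexample

The point $\bar x$ in (a′) may depend on $y$. The next result shows that this cannot be avoided.

**Theorem 4.2** *For $C=\mathbb R^5_{++}$ there are $f$, $(d,H)$ and a nonterminating run of the algorithm, with $\lambda_k=1$ and $e^k=0$, such that H1–H5 and P hold, including both (i) and (ii), and $Acc(x^k)\cap S=\emptyset$.*

**Proof.** Write $s(x)=\sum_ix_i$.

*The distance.* Take the $\varphi$-divergence with $\varphi(t)=t-\log t-1$, together with the Kullback–Leibler divergence (see [1]):

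$$d(b,a)=\sum_i\Big(b_i-a_i-a_i\log\frac{b_i}{a_i}\Big),\qquad H(c,a)=\sum_i\Big(c_i\log\frac{c_i}{a_i}+a_i-c_i\Big).$$

Here $0\log0=0$, and $d=+\infty$ outside $C\times C$. The function $d(\cdot,a)$ is smooth and strictly convex on $C$, has minimum $0$ at $a$, and tends to $+\infty$ at the boundary and at infinity. So $d$ is a proximal distance.

Since $\nabla_1d(b,a)=(1-a_i/b_i)_i$, we have

$$H(c,a)-H(c,b)-\langle c-b,\nabla_1d(b,a)\rangle=\sum_ic_i\,\varphi(a_i/b_i)\ge0, \tag{4.4}$$

which is (Iii). As a function of $a_i$, the $i$th term of $H(c,a)$ extends continuously to a map $[0,\infty)\to[0,\infty]$ that vanishes exactly at $c_i$ and tends to infinity with $a_i$. This gives (Ii), (Iiv), (Ivi) and (Ivii). Finally, $H(z,v)-s(v)/2$ is bounded below in $v$, and $\|z-v\|\le\|z\|+s(v)$. This gives (Iix).

*The cycle.* Read the indices of $p^k$, $q^k$, $r_k$ and $B_k$ below modulo 5. Consider the cyclic shifts

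$$p^0=(1,2,4,128,8),\quad p^1=(2,4,128,8,1),\quad p^2=(4,128,8,1,2),$$

$$p^3=(128,8,1,2,4),\quad p^4=(8,1,2,4,128).$$

The vectors $q^k=-\nabla_1d(p^k,p^{k-1})=(p_i^{k-1}/p_i^k-1)_i$ are the corresponding shifts of

$$q^0=\big(7,\,-\tfrac12,\,-\tfrac12,\,-\tfrac{31}{32},\,15\big).$$

Hence, for every $k$,

$$\begin{aligned}
\langle q^k,p^k\rangle&=7-1-2-124+120=0,\\
\langle q^k,p^{k+1}\rangle&=14-2-64-\tfrac{31}4+15=-\tfrac{179}4,\\
\langle q^k,p^{k+2}\rangle&=28-64-4-\tfrac{31}{32}+30=-\tfrac{351}{32}.
\end{aligned} \tag{4.5}$$

The function $r_k(x)=\langle q^k,x\rangle/s(x)$ is continuous on $C$. It is zero at $p^k$ and negative at $p^{k+1}$ and $p^{k+2}$. So we can choose $\rho\in(0,1)$ such that the open balls $B_k\subset C$ of center $p^k$ and radius $\rho$ are disjoint and

$$r_k(y)<r_k(x)\quad\text{whenever } x\in B_k,\ y\in B_{k+1}\cup B_{k+2}. \tag{4.6}$$

*The bifunction.* For $x,y\in\bar C$ define

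$$f(x,y)=\begin{cases}
\big(1-\|x-p^k\|/\rho\big)\big(\langle q^k,y\rangle-r_k(x)s(y)\big),&x\in B_k,\\
s(y),&x=0,\\
0,&\text{otherwise.}
\end{cases}$$

The function $f(\cdot,y)$ is continuous away from the origin. It vanishes on a punctured neighborhood of the origin, and $f(0,y)\ge0$. Thus H1 holds. Each $f(x,\cdot)$ is linear and vanishes at $x$, so H2 holds. Also $0\in S^*$, so H5 holds.

To check H3, suppose that $f(x,y)>0$ and $f(y,x)>0$. Since $f(\cdot,0)\equiv0$, neither point is the origin. Hence $x\in B_k$ and $y\in B_j$ for some $k$ and $j$, and the two inequalities read

$$r_k(y)>r_k(x),\qquad r_j(x)>r_j(y).$$

If $j=k$, they contradict each other. If $j-k\equiv1$ or $2$, the first contradicts (4.6). Otherwise $k-j\equiv1$ or $2$, and the second contradicts (4.6). So $f$ is quasimonotone.

*The run.* By (4.5), $f(p^k,y)=\langle q^k,y-p^k\rangle$, so $q^k\in\partial_2f(p^k,p^k)$. Therefore $x^k=p^k$ and $g^k=q^k$ satisfy (3.2) with $\lambda_k=1$ and $e^k=0$. In particular H4 and P hold. However,

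$$f(p^k,p^{k+1})=-\tfrac{179}4<0.$$

This shows that $0\notin\partial_2f(x^k,x^k)$. As $x^k\ne x^{k-1}$, the run never stops. It also shows that none of the accumulation points $p^0,\dots,p^4$ belongs to $S$. ∎

**Remark 4.1** The example locates the error in [11]. That proof takes a convergent subsequence $\{x^l\}_{l\in L}$. From the convergence of $\{H(y,x^l)\}_{l\in L}$ it infers that $\lambda_l[H(y,x^l)-H(y,x^{l-1})]\to0$. But $l-1$ need not belong to $L$. In the example, take $L=\{5,10,15,\dots\}$ and $y=p^1$. Then $H(y,x^l)$ is constant on $L$, while (4.3) gives $H(y,x^l)-H(y,x^{l-1})\le-179/4$.

### 4.3 Recovering the Full Conclusion

**Theorem 4.3** *Assume H1–H5, P, and one of the following conditions.*

***(A1)*** *For each bounded set $B\subset C$ there is $\gamma>0$ such that, for every $c\in\bar C$, the function $H(c,\cdot)$ is uniformly continuous on $B$ and*

$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)-\gamma\|b-a\|^2\quad\text{for all }a,b\in B. \tag{4.7}$$

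***(A2)*** *There is $x^*\in S^*$ such that every $x\in\bar C$ with $f(x,x^*)\ge0$ belongs to $S$.*

***(A3)*** *The bifunction $f$ is lower semicontinuous on $\bar C\times\bar C$, and some $x^*\in S^*$ satisfies $f(x^*,w)>0$ for all $w\in\bar C\setminus\{x^*\}$.*

*Then both assertions (a) and (b) of the Claim hold.*

**Proof.** By Theorem 4.1, it remains to show that each $\bar x\in Acc(x^k)$ belongs to $S$. From H1 and (4.3), respectively, we get for every $y\in\bar C$

$$f(\bar x,y)\ge\liminf_k\ell_k(y), \tag{4.8}$$

$$\ell_k(y)\ge-\bar\lambda\big(|H(y,x^k)-H(y,x^{k-1})|+|\varepsilon_k(y)|\big). \tag{4.9}$$

For $z\in U$ we have $\ell_k(z)\le0$ for large $k$. So (4.9) and Proposition 4.1 give

$$\ell_k(z)\to0\quad\text{for all }z\in U. \tag{4.10}$$

*Case (A1).* Let $B$ be the set of iterates and take $z\in U$. Deriving (4.3) from (4.7) in place of (Iii) gives, for large $k$,

$$\gamma\|x^k-x^{k-1}\|^2\le H(z,x^{k-1})-H(z,x^k)+\varepsilon_k(z)\to0.$$

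By uniform continuity, the right side of (4.9) tends to $0$ for every $y$. Now (4.8) gives $\bar x\in S$.

*Case (A2).* Since $x^*\in U$, (4.8) and (4.10) give $f(\bar x,x^*)\ge0$. Hence $\bar x\in S$.

*Case (A3).* If $x^*\in Acc(x^k)$, then $x^k\to x^*$ by Proposition 4.1 and we are done. Otherwise, since $x^*\notin C$, the compact closure $K$ of the set of iterates does not contain $x^*$. The relatively open set $\{f>0\}$ then contains $\{x^*\}\times K$. By compactness it contains $V\times K$ for some neighborhood $V$ of $x^*$ in $\bar C$.

By H3 we have $V\subset U$, so the affine functions $\ell_k$ tend to $0$ pointwise on $V$. The set $V$ has nonempty interior in $\mathbb R^n$, so every point is an affine combination of points of $V$. Thus $\ell_k(y)\to0$ for all $y$, and (4.8) gives $\bar x\in S$. ∎

**Remark 4.2** Condition (A1) is modeled on the logarithmic-quadratic distance of [2] on $\mathbb R^n_{++}$:

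$$d(b,a)=\frac\nu2\|b-a\|^2+\mu\sum_ia_i^2\,\varphi(b_i/a_i),\qquad H(c,a)=\frac{\nu+\mu}2\|c-a\|^2,$$

where $\nu>\mu>0$ and $\varphi(t)=t-\log t-1$. The $i$th component of $\nabla_1d(b,a)$ is $(\nu+\mu a_i/b_i)(b_i-a_i)$. Since $c_i\ge0$ and $(a_i/b_i)(b_i-a_i)\le b_i-a_i$,

$$\begin{aligned}
\langle c-b,\nabla_1d(b,a)\rangle&\le\nu\langle c-b,b-a\rangle+\mu\langle c-a,b-a\rangle\\
&=H(c,a)-H(c,b)-\tfrac{\nu-\mu}2\|b-a\|^2.
\end{aligned}$$

So (A1) holds, and for this distance the Claim is true with no extra assumption on $f$.

Condition (A2) is a form of the cutting plane property; see [7, 8]. It holds, for example, when $f(x,y)=\phi(y)-\phi(x)$. The argument for (A3) perturbs a strict inequality before applying quasimonotonicity, a standard device for quasimonotone variational inequalities; see [3].

**Remark 4.3** Suppose that in (A1) each $H(c,\cdot)$ is only continuous on $C$. The proof still gives $x^k-x^{k-1}\to0$. Applying (4.9) and H1 along a subsequence that tends to a point of $C$ then gives $Acc(x^k)\cap C\subset S$. This covers the entropic Bregman distance, for which (4.7) follows from the three-point identity and strong convexity of the entropy on bounded sets.

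Theorem 4.2 shows that the term $\gamma\|b-a\|^2$ cannot be dropped from this statement. In that example the slack (4.4) vanishes at $c=0$. The example also shows that lower semicontinuity cannot be dropped from (A3).

We do not decide whether (a) holds for all continuous $f$, or whether it holds at boundary accumulation points for general Bregman distances.

## 5 Pseudomonotone Case

The proof of [11, Theorem 5.1] uses the step discussed in Remark 4.1. Our example is not pseudomonotone, so it does not refute that theorem. The arguments above give the following conditional version.

**Theorem 5.1** *Let $f$ be pseudomonotone with $S\ne\emptyset$, and assume H1, H2, H4 and P. Suppose that (A1) holds, or that (A2) holds with $S$ in place of $S^*$. Then $\{x^k\}$ converges to a point of $S$.*

**Proof.** Pseudomonotonicity gives $S\subset U$, so $\{x^k\}$ is bounded by Proposition 4.1. Cases (A1) and (A2) of the last proof used H3 and H5 only to know that $U\ne\emptyset$ and that $x^*\in U$, respectively. Hence $\emptyset\ne Acc(x^k)\subset S\subset U$, and the last assertion of Proposition 4.1 gives convergence. ∎

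## References

[1] Auslender A, Teboulle M. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 2006; 16: 697-725.

[2] Auslender A, Teboulle M, Ben-Tiba S. A logarithmic-quadratic proximal method for variational inequalities. Comput. Optim. Appl. 1999; 12: 31-40.

[3] Aussel D, Hadjisavvas N. On quasimonotone variational inequalities. J. Optim. Theory Appl. 2004; 121: 445-450.

[4] Brito AS, da Cruz Neto JX, Lopes JO, Oliveira PR. Interior proximal algorithm for quasiconvex programming problems and variational inequalities with linear constraints. J. Optim. Theory Appl. 2012; 154: 217-234.

[5] Brito JMM, Lara F, Yuan J. Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997, 2026.

[6] Eckstein J. Approximate iterations in Bregman-function-based proximal algorithms. Math. Program. 1998; 83: 113-123.

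[7] Censor Y, Iusem AN, Zenios SA. An interior point method with Bregman functions for the variational inequality problem with paramonotone operators. Math. Program. 1998; 81: 373-400.

[8] Hadjisavvas N, Schaible S. Pseudomonotone$_*$ maps and the cutting plane property. J. Glob. Optim. 2009; 43: 565-575.

[9] Kaplan A, Tichatschke R. On inexact generalized proximal methods with a weakened error tolerance criterion. Optimization. 2004; 53: 3-17.

[10] Langenberg N. An interior proximal method for a class of quasimonotone variational inequalities. J. Optim. Theory Appl. 2012; 155: 902-922.

[11] Mallma Ramirez L, Papa Quiroz EA, Oliveira PR. An inexact proximal method with proximal distances for quasimonotone equilibrium problems. Report 01-2016, PESC-COPPE-UFRJ; Optimization Online, 2016. All definitions and statements quoted here refer to this version.

[12] Orabona F. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773, 2026.

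[13] Papa Quiroz EA, Mallma Ramirez L, Oliveira PR. An inexact algorithm with proximal distances for variational inequalities. RAIRO Oper. Res. 2018; 52: 159-176.

[14] Polyak BT. Introduction to Optimization. Optimization Software, New York, 1987.
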